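\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Tran}{Tran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\epsilon}
\newcommand{\dt}{\delta}
\newcommand{\tp}{\tilde p}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Mean}{\mathsf{Mean}}

\title{The Tradeoff Between Aperture and Sample Size in Learning\\
Mixtures of Arbitrary Discrete Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of learning a mixture of $k$ arbitrary distributions on
$[n]$ to within transportation distance $\e$. Each sample point consists of $m$
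draws from one random constituent, and $m$ is called the {\em aperture}. Rabani,
Schulman and Swamy solved this problem with aperture $2k-1$ and a number of sample
points exponential in $k$. The later improvements keep both features.

We show that both are needed only when $\e$ is about $1/k$ or smaller. Aperture
$O(\e^{-1}\ln(k/\e))$ suffices for every mixture. At every aperture $m$ above this
threshold, after a preprocessing step that uses pairs of draws and is near-linear
in $n$, it suffices to take
\[
\poly(k/\e)\cdot\exp\Bigl(O\Bigl(\frac{\ln^2(k/\e)}{m\e^2}\Bigr)\Bigr)
\]
sample points. We prove lower bounds that match both the threshold and the
exponent, up to constant factors, for $\e\ge k^{-0.99}$. At the cost of a
quasi-polynomial factor in the sample size, the algorithm runs in time polynomial
in the sample size.

The main tool is a way of simulating long sample points from short ones by
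analytic continuation in the rate at which draws are discarded.
\end{abstract}

\section{Introduction}

We consider the problem of learning a mixture of $k$ arbitrary distributions
$p^1,\dots,p^k$ on $[n]=\{1,\dots,n\}$, with weights $w_1,\dots,w_k$. The data are
{\em $m$-snapshots}: an index $t$ is drawn from $w$, and we see $m$ independent
letters from $p^t$. In a pure topic model, $n$ is the size of the vocabulary, $k$
is the number of topics, and the aperture $m$ is the length of a document. Our
question is how long the documents must be, and how many of a given length are
needed.

The main theorem of Rabani, Schulman and Swamy~\cite{RSS} learns the mixture to
accuracy $\e$ from a near-linear (in $n$) number of 1- and 2-snapshots and
$(k/\e)^{O(k^2)}$ snapshots of aperture $2k-1$. The bounds also depend on the least
weight $w_{\min}$ and on a separation and spectral parameter, the width. The best
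later result that we know for general mixtures is due to Fan and Li~\cite{FL}. It
needs no separation, and uses $(k/\e)^{O(k)}$ snapshots of aperture $2k-1$. The
lower bounds in~\cite{RSS} show that this aperture and an exponential sample size
are necessary, but they concern accuracy $\e=O(1/k)$. They leave open the whole
range from there to constant $\e$.

\paragraph{Our results.}
Let $\Lambda=\ln(k/\e)$. For {\em every} aperture $m\ge C\Lambda/\e$, where $C$ is
an absolute constant, we learn an arbitrary $k$-mixture to within transportation
distance $\e$ from
\begin{equation}\label{sampsize}
n\ln n\cdot\poly\Bigl(\frac{k}{\e w_{\min}}\Bigr)\ \text{ 1- and 2-snapshots}
\quad\text{and}\quad
N=\exp\Bigl(O\Bigl(\Lambda+\frac{\Lambda^2}{m\e^2}\Bigr)\Bigr)\
\text{ $m$-snapshots}
\end{equation}
(Theorem~\ref{main}). No lower bound on the weights is required: $w_{\min}$ can
always be replaced by $\e/(kN)$. If the constituents are $\e$-separated, we also
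recover each constituent and each weight to any finer accuracy $\dt$, which enters
the aperture only logarithmically. Two cases of \eqref{sampsize} show the gain.
\begin{itemize}
\item The aperture drops from $2k-1$ to $O(\e^{-1}\ln(k/\e))$, and at the same time
$N$ drops from $(k/\e)^{O(k)}$ to $(k/\e)^{O(1/\e)}$. For fixed $\e$, both
improvements are exponential.
\item At the original aperture $2k-1$, we get
$N=\poly(k)\exp(O(\ln^2k/(k\e^2)))$ once $\e$ exceeds a constant multiple of
$(\ln k)/k$. This is polynomial in $k$ for $\e\ge\sqrt{(\ln k)/k}$.
\end{itemize}

The tradeoff is optimal (Section~\ref{lower}). For $\e$ between $k^{-0.99}$ and a
small constant, the least aperture at which learning is possible is
$\Theta(\ln k/\e)$. From there up to aperture $\Theta(\ln k/\e^2)$, where it
becomes polynomial, the optimal sample size is
\[
\exp\Bigl(\Theta\Bigl(\ln n+\frac{\ln^2k}{m\e^2}\Bigr)\Bigr).
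\]

The bound \eqref{sampsize} itself uses an exhaustive search in one step. If $N$ is
multiplied by $k^{O(\ln(\Lambda/\e))}$, the running time becomes polynomial in the
sample size, as in~\cite{RSS}. This factor is absorbed in \eqref{sampsize} when
$m\le\Lambda/(\e^2\ln(\Lambda/\e))$; for larger $m$ it leaves a quasi-polynomial
bound. We have not optimized the polynomial in the first term of \eqref{sampsize},
and we claim no improvement at aperture $2k-1$ when $\e=o((\ln k)/k)$.

\medskip
Here is a sketch of the algorithm. A snapshot of length $M\approx\Lambda/\e^2$
locates its constituent to within $\e$. We {\em simulate} such a snapshot one
letter at a time, which requires the posterior mean of the constituent given the
letters so far. Suppose that we keep about one letter in $L\approx M/m$, and treat
the others as drawn from a known distribution $c$. The resulting likelihood can be
computed from the distribution of $m$-snapshots, up to an error
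$e^{-\Omega(m)}$. We compute it at $J$ different thinning rates and extrapolate.
This amplifies errors by $e^{O(J)}$, so it needs $e^{O(J)}$ samples and aperture
$m\gtrsim J$. If the likelihood is bounded on a complex {\em half-plane} of
thinning rates, then $J\approx L\Lambda$ suffices. This gives both the exponent in
\eqref{sampsize} and the threshold $m\gtrsim\Lambda/\e$.

There are two difficulties. First, if all letters are thinned at the same rate,
the likelihood is bounded only in a narrower sector, and $J$ is too large. We give
each letter a random rate, derived from a Beta distribution. It is chosen so that
the expected log-modulus of the likelihood is a concave function of the
constituent throughout the half-plane (Lemma~\ref{rates}). Second, random
fluctuations still make the extrapolation inaccurate for constituents far from
$c$. We show that at squared distance $d\e^2$ the error grows like
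$\exp(\Lambda d^{3/8})$. We then cut the snapshot into blocks of doubling length,
and show that the earlier blocks suppress such a constituent by
$\exp(-\Lambda d^{2/5})$, which is enough (Lemma~\ref{mean}).

\paragraph{Related work.}
Li, Rabani, Schulman and Swamy~\cite{LRSS} removed the width assumption
of~\cite{RSS}. They also learned mixtures supported on a $k$-dimensional subspace,
with aperture $\poly(k/\e)$ and $(k/\e)^{O(k)}$ long snapshots. Gordon et
al.~\cite{GMSR} reduced the exponent $O(k^2)$ to $O(k)$ for separated mixtures,
and~\cite{FL} did so in general. Aperture $2k-1$ is the threshold for exact
identifiability~\cite{RSS,VS}. Smaller apertures suffice under linear independence
assumptions~\cite{AHK,VSa}, which we do not make.

For arbitrary mixtures of coins ($n=2$), the attainable accuracy is governed by
$\max\{1/m,\,1/\sqrt{m\ln N}\}$; see~\cite{LRSS,TKV,VKVK}. In the range above, our
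results say that for $k$ constituents on an arbitrary domain this expression is
multiplied by $\Theta(\ln k)$. The polynomial end of our tradeoff is analogous to
the $\sqrt{\ln k}$ separation threshold for Gaussian mixtures found by Regev and
Vijayaraghavan~\cite{RV}.

Several of our ingredients come from earlier work. The spectral first step, and
the use of duality to match moments in the lower bound, follow~\cite{RSS,LRSS}.
Sampling by repeated computation of a posterior mean is the idea behind
algorithmic stochastic localization~\cite{EMS}. Complex-analytic extrapolation and
the suppression of distant components both appear in population
recovery~\cite{MS,LZ,DST}. The subroutine in Section~\ref{short} combines
minimum-distance estimation~\cite{DL}, recursive low-rank projection of tensor
powers~\cite{Gra,LL}, and Lewis's change of density~\cite{Lewis}. To our knowledge
the random thinning rates, the block argument, and the resulting tradeoff are new.

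\section{Preliminaries}

Throughout, $n,k\ge2$. The letter $C$ denotes a positive absolute constant that
may change between occurrences. We write $|v|$ for the Euclidean norm. Running
time means the expected number of arithmetic operations, and we treat spectral
decompositions as exact.

\subsection{Mixture sources and snapshots}
A {\em $k$-mixture source} $(w,P)$ consists of weights $w$ and distributions
$P=(p^1,\dots,p^k)$ on $[n]$. Its $j$-snapshots have distribution
$D_j=\sum_tw_t(p^t)^{\otimes j}$. We let $w_{\min}\ge0$ be any known lower bound on
the weights, possibly $0$.

\subsection{Distances between mixtures}
The transportation distance $\Tran$ between two sources is the minimum of
$\E\frac12\|p-p'\|_1$ over couplings of their random constituents $p,p'$. We work
with the Hellinger distance $h(p,q)=|\sqrt p-\sqrt q|$. Recall that $h^2$ is
jointly convex, that $\sum_x\sqrt{p(x)q(x)}=1-h^2/2$, and that
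$h^2\le\|p-q\|_1\le2h$. Two sources are {\em $(\e,\dt)$-close} if some coupling has
$\Pr[h(p,p')>\e]\le\dt$. This implies $\Tran\le\e+\dt$.

\begin{lemma}\label{mixing}
Let $p,p',c$ be distributions, $q=\frac34c+\frac14p$ and $q'=\frac34c+\frac14p'$.
Then $h^2(p,p')\le800\,h^2(q,q')+\frac18h^2(p',c)$.
\end{lemma}

\begin{proof}
We compare the sums letter by letter. If $c\le16(p+p')$, then $q+q'\le25(p+p')$, so
\[
(\sqrt q-\sqrt{q'})^2\ge\frac{(q-q')^2}{2(q+q')}\ge\frac{(p-p')^2}{800(p+p')}
\ge\frac{(\sqrt p-\sqrt{p'})^2}{800}.
\]
Otherwise $(\sqrt p-\sqrt{p'})^2\le c/16$, while $(\sqrt c-\sqrt{p'})^2\ge9c/16$.
\end{proof}

\subsection{Extrapolation and perturbation results}
The next lemma is a form of Richardson extrapolation.

\begin{lemma}\label{extrap}
Given $L\ge3$ and an integer $J\ge1$, one can compute nodes
$\zeta_0,\dots,\zeta_J\in[L/3,L]$ and real weights $\lambda_0,\dots,\lambda_J$ with
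$\sum_j|\lambda_j|\le e^{3J}$ such that the following holds. If $\Psi$ is analytic
on $\re\zeta>0$ and $F(v)=\Psi\bigl(L\frac{1-v}{1+v}\bigr)$, then
\[
\Bigl|\Psi(1)-\sum_j\lambda_j\Psi(\zeta_j)\Bigr|
\le Le^{-J/L}\max_{|v|=L/(L+1)}|F(v)|.
\]
\end{lemma}

\begin{proof}
The function $F$ is analytic in the unit disk, and $\Psi(1)=F(v_*)$ for
$v_*=\frac{L-1}{L+1}\ge\frac12$. Let $v_j=j/(2J)$, $\zeta_j=L\frac{1-v_j}{1+v_j}$,
and $\lambda_j=\prod_{i\ne j}\frac{v_*-v_i}{v_j-v_i}$. Then
$\sum_j|\lambda_j|\le\sum_j\frac{(2J)^J}{j!(J-j)!}\le(4e)^J\le e^{3J}$. By
Hermite's formula the error is
\[
\frac1{2\pi\mathrm i}\oint_{|v|=\varrho}\frac{F(v)}{v-v_*}
\prod_j\frac{v_*-v_j}{v-v_j}\,dv,\qquad\varrho=\frac L{L+1}.
\]
On the contour $|v-v_*|\ge1/(L+1)$, and each factor of the product has modulus at
most $v_*/\varrho=1-1/L$.
\end{proof}

\begin{lemma}\label{spectral}
Let $Y=\sum_{t=1}^kw_ty_ty_t^\dagger$, and let $\hat Y$ be symmetric with
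$\|\hat Y-Y\|_\op\le\sigma$. Let $\Gamma$ be the orthogonal projection onto the
span of the top $k$ eigenvectors of $\hat Y$. Then $w_t|y_t-\Gamma y_t|^2\le2\sigma$
for all $t$.
\end{lemma}

\begin{proof}
By Weyl's inequality the other eigenvalues of $\hat Y$ lie in $[-\sigma,\sigma]$.
Hence $\|(I-\Gamma)Y(I-\Gamma)\|_\op\le2\sigma$.
\end{proof}

\section{Our algorithm}\label{algo}

As in~\cite{RSS,LRSS}, we first use 1- and 2-snapshots to reduce the dimension.
This is the only step whose sample size depends on $n$.

\begin{lemma}\label{reduce}
Let $\beta,w_0,\dt\in(0,1)$. Using $O(n\ln(n/\dt))$ 1-snapshots and
$O(k^4\beta^{-4}w_0^{-2}\,n\ln(n/\dt))$ 2-snapshots, one can compute in polynomial
time an $n\times n$ matrix $\Pi$ of rank at most $k$ with
$\|\Pi\|_{\ell_1\to\ell_1}\le k$, such that with probability at least $1-\dt/8$,
$\|\Pi p^t-p^t\|_1\le\beta$ for all $t$ with $w_t\ge w_0$.
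\end{lemma}

\begin{proof}
Let $r$ be the average of the empirical 1-snapshot distribution and the uniform
distribution. Then $r\ge1/(2n)$. By a Chernoff bound for the letters with
$D_1(x)\ge1/n$, we have $r\ge D_1/4$ with probability $1-\dt/16$. Put
$y_t=p^t/\sqrt r$ and $Y=\sum_tw_ty_ty_t^\dagger$. A 2-snapshot $(x,x')$ gives the
matrix $X=(e_xe_{x'}^\dagger+e_{x'}e_x^\dagger)/(2\sqrt{r(x)r(x')})$, with $\E X=Y$,
$\|X\|_\op\le2n$ and $\|\E X^2\|_\op\le8n$. So Lemma~\ref{bernstein} gives an
estimate of $Y$ to within $\sigma=w_0\beta^2/(8k^2)$, with probability $1-\dt/16$.

By Lemma~\ref{spectral} and the inequality $\|\sqrt r\,y\|_1\le|y|$, we obtain a
subspace of dimension at most $k$ that is within $\ell_1$-distance $\beta/(2k)$ of
each $p^t$ with $w_t\ge w_0$. Let $\Pi$ be a projection onto it of least
$\ell_1\to\ell_1$ norm, which can be found by linear programming. This norm is at
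most $k$ by Auerbach's lemma, so $\|\Pi p^t-p^t\|_1\le(k+1)\beta/(2k)\le\beta$.
\end{proof}

We write $\tp^t=\Pi p^t$ and $\tilde D_j=\sum_tw_t(\tp^t)^{\otimes j}$. These vectors
may have negative entries.

\paragraph{Algorithm overview.}
We simulate a sequence of $2M-1$ letters, where $M=2^R$. The positions are divided
into blocks $0,\dots,R$. Position $l$ lies in block $i(l)=\lfloor\log_2l\rfloor$,
so block $i$ has length $2^i$. Block $i$ has a {\em center} $c_i$, which is our
estimate of the hidden constituent $p^s$ given the earlier blocks. Its letters are
meant to be distributed as $\frac34c_i+\frac14p^s$. The final center is close to
$p^s$, and we cluster the results of many simulations.

Each position also receives an independent {\em label} $a\in[0,1]$ from the
distribution $\mathrm{Beta}(\frac23,\frac43)$, whose density is proportional to
$a^{-1/3}(1-a)^{1/3}$. For $\re\zeta>0$ define
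\begin{equation}\label{zdef}
z(a,\zeta)=\frac1{4(1+a\xi)},\qquad\text{where }\xi=\frac{\zeta^{3/2}-1}2 .
\end{equation}
For real $\zeta\ge1$ this lies in $(0,\frac14]$, and it is the probability with
which we keep a letter labeled $a$. The value $\zeta=1$ gives $z=\frac14$, which
corresponds to the sequence we wish to simulate.

\paragraph{Parameters.}
Given $\e,\dt\in(0,\frac12]$, from now on let $\Lambda=\ln(k/(\e\dt))$. Put
$H=B\Lambda$ and $C_1=40000$, and let $M=2^R$ be the least power of two that is at
least $9C_1H/\e^2$. For $0\le i\le R$ put
\[
b_i=\frac m{C_2}\,2^{-(R-i)/6},\qquad L_i=\frac{2^i}{b_i},\qquad
H_i=AH\,2^{2(R-i)/3},\qquad J_i=\lceil H_iL_i\rceil .
\]
Block $i$ is {\em long} if $L_i\ge3$. A long block uses the nodes $\zeta_{ij}$ and
weights $\lambda_{ij}$ of Lemma~\ref{extrap} for $(L_i,J_i)$. Any other block uses
the single node $1$ with weight $1$. Summing a geometric series gives
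\begin{equation}\label{Jbound}
J:=\sum_{i\text{ long}}J_i\le20AC_2HM/m=O\bigl(H^2/(m\e^2)\bigr).
\end{equation}
Let $\beta=e^{-4H}$ and $\eta=e^{-3J-3H}$.

The absolute constants $C_2$ and $A$ are fixed in Lemmas~\ref{events}
and~\ref{mean}, and do not depend on $B$. We require $m\ge C_0H/\e$, where $C_0$ is
large enough that this implies
\begin{equation}\label{mbig}
m\ge C_2\qquad\text{and}\qquad e^{-m/24}\le\eta .
\end{equation}
This is possible by \eqref{Jbound}. By shortening the snapshots we may assume
$m\le\lceil C_0H/\e^2\rceil$; at this aperture we already have $J=O(H)$. Finally,
$B$ is an absolute constant so large that $k$, $1/\dt$, $M$, $m$ and $1000$ are
all at most $e^{H/100}$.

\medskip\hrule\medskip
\noindent{\bf Algorithm 1.}
\begin{itemize}
\item[A1.] {\bf Dimension reduction.} Compute $\Pi$ by Lemma~\ref{reduce}, with
$w_0$ as in Theorem~\ref{main}.
\item[A2.] {\bf Learning short snapshots.} By Theorem~\ref{density}, compute
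functions $\hat D_j$ on $[n]^j$ with $\|\hat D_j-\tilde D_j\|_1\le\eta$ for
$1\le j\le m/2$. Set $\hat D_j=0$ for $j>m/2$.
\item[A3.] {\bf Simulating long snapshots.} Do the following
$K=\lceil16k/\dt^4\rceil$ times independently. Let $c_0$ be uniform. For
$l=1,\dots,2M-1$:
\begin{itemize}
\item draw a label $a_l$, and a letter $x_l$ from
$\frac34c_{i(l)}+\frac14\Mean(l-1)$;
\item if $l$ is the last position of block $i$, set $c_{i+1}=\Mean(l)$.
\end{itemize}
Record $c_{R+1}$.
\item[A4.] {\bf Clustering.} Choose a maximal set of recorded distributions whose
pairwise Hellinger distances exceed $2\e/3$. Assign each recorded distribution to
a nearest chosen one. Return the chosen distributions, weighted by the fractions
assigned to them.
\end{itemize}

\noindent{\bf Algorithm $\Mean(\tau)$.} The input is the history
$(x_l,a_l)_{l\le\tau}$ and its centers.
\begin{itemize}
\item[M1.] Let $\mathbf j=(j_i)$ range over the choices of one node for each block
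that meets $[\tau]$, and put $\lambda_{\mathbf j}=\prod_i\lambda_{ij_i}$. Let
$\E_{\mathbf j}$ denote expectation over a random set $S\subseteq[\tau]$ that
contains each position $l$ of block $i$ independently with probability
$z(a_l,\zeta_{ij_i})$. Compute
\begin{equation}\label{Vhat}
\hat V=\sum_{\mathbf j}\lambda_{\mathbf j}\,\E_{\mathbf j}
\Bigl[\hat D_{|S|+1}(x_S,\cdot)\prod_{l\in[\tau]\setminus S}c_{i(l)}(x_l)\Bigr]
\in\R^n .
\end{equation}
\item[M2.] Normalize the positive part of $\hat V$ to a distribution (uniform if
this part is zero). Mix in the uniform distribution with weight $e^{-H}$, and
return the result.
\end{itemize}
\hrule

\section{Analysis}

\begin{theorem}\label{main}
There is an absolute constant $C$ such that the following holds. Let
$\e,\dt\in(0,\frac12]$, $\Lambda=\ln(k/(\e\dt))$ and $m\ge C\Lambda/\e$. Put
\[
N=\exp\Bigl(C\Lambda+\frac{C\Lambda^2}{m\e^2}\Bigr),\qquad
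w_0=\max\Bigl\{w_{\min},\frac\dt{8kN}\Bigr\}.
\]
For every $k$-mixture source $(w,P)$ on $[n]$, Algorithm~1 uses $O(n\ln(n/\dt))$
1-snapshots, at most $e^{C\Lambda}w_0^{-2}\,n\ln n$ 2-snapshots, and at most $N$
$m$-snapshots. With probability at least $1-\dt$:
\begin{itemize}
\item[(i)] The output has at most $k$ constituents and is $(\e,\dt)$-close to
$(w,P)$. Hence its transportation distance from $(w,P)$ is at most $\e+\dt$.
\item[(ii)] If $h(p^t,p^{t'})>\e$ for all $t\ne t'$, and $\dt<w_{\min}$, then the
output $(\hat w,\hat P)$ has $k$ constituents, and after relabeling
$\|\hat p^t-p^t\|_1\le\dt$ and $|\hat w_t-w_t|\le\dt$ for all $t$.
\end{itemize}
If $N$ is multiplied by $k^{C\ln(\Lambda/\e)}$, the same conclusions hold with
running time polynomial in the sample size.
\end{theorem}

The proof has three parts. Lemmas~\ref{rates}--\ref{block} bound the extrapolation
error for one block and one constituent. Lemmas~\ref{events} and~\ref{mean} combine
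the blocks, and show that $\Mean$ is accurate if the centers so far are good.
Lemma~\ref{centers} shows that the next center is then good too. Let
$\psi(u)=\min\{u^2,|u|\}$.

\begin{lemma}\label{rates}
Let $\re\zeta>0$, $r=1+|\zeta|$, and $z=z(a,\zeta)$ for a random label $a$. For
every real $u\ge-1$:
\begin{itemize}
\item[(i)] $|z|\le1$, $\ \E|z|\le C/r$, and $|1+zu|\ge1/8$;
\item[(ii)] $\E\ln|1+zu|\le u\re\E z-r^{-5/2}\psi(u)/C$.
\end{itemize}
\end{lemma}

\begin{proof}
The point $\omega=\zeta^{3/2}$ lies in the sector $\Sigma=\{|\arg|\le3\pi/4\}$. For
$\alpha\ge0$ and $y\in\Sigma$ we have $|\alpha+y|\ge\max\{\alpha,|y|\}/\sqrt2$.
Since $1+a\xi=(1-a/2)+a\omega/2$, this gives $|z|\le\min\{1,1/(a|\omega|)\}$. The
density of $a$ is at most $Ca^{-1/3}$, so
$\E|z|\le C\min\{1,|\omega|^{-2/3}\}\le C/r$. With $\ell=1+u/4\ge3/4$ we have
\[
1+zu=\frac{\ell+a\xi}{1+a\xi}.
\]
If $\mu=\max\{\frac14,a|\omega|/2\}$, the numerator has modulus at least
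$\mu/\sqrt2$ and the denominator has modulus at most $5\mu$. This proves (i).

For (ii), note that $\E a^j=(2/3)_j/(2)_j$, where $(\cdot)_j$ is the rising
factorial. Comparing power series gives $\E(1+ay)^{-2}=(1+y)^{-2/3}$ for $|y|<1$,
and hence for all $y\notin(-\infty,-1]$. So $g(u)=\E\ln|1+zu|$ satisfies $g(0)=0$,
$g'(0)=\re\E z$, and
\[
g''(u)=-\tfrac1{16}\re\E(\ell+a\xi)^{-2}
=-\tfrac1{16}\,\ell^{-4/3}\re(\ell+\xi)^{-2/3}.
\]
The point $y=\ell+\xi=(\ell-\frac12)+\omega/2$ lies in $\Sigma$, at distance at
least $1/(4\sqrt2)$ from its boundary. So $\phi=3\pi/4-|\arg y|$ is at least
$1/(4\sqrt2|y|)$, and
\[
\re y^{-2/3}=|y|^{-2/3}\sin(2\phi/3)\ge|y|^{-5/3}/C .
\]
Thus $g$ is concave on $[-1,\infty)$. For $|u|\le1$ we have $|y|\le2r^{3/2}$, so
$g''(u)\le-r^{-5/2}/C$. Integrating twice gives (ii).
\end{proof}

\begin{lemma}\label{moment}
Let $p,q,c$ be distributions, where $q$ and $c$ have full support, and let
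$\tp\in\R^n$. Draw a letter $x$ from $q$ and an independent label $a$. For
$\re\zeta>0$ and $0<\gamma\le1/4$,
\[
\E\Bigl|\frac{c(x)+z(a,\zeta)(\tp(x)-c(x))}{q(x)}\Bigr|^\gamma
\le1+C\bigl(\gamma^{8/3}h^2(p,c)+h^2(q,c)+\|\tp-p\|_1\bigr).
\]
\end{lemma}

\begin{proof}
Write $h=h(p,c)$, $\sigma=h(q,c)$, $u=p/c-1$ and $\tilde u=\tp/c-1$. Let $\E_c$ be
the expectation when $x$ is drawn from $c$ instead. Then $\E_cu=0$, and
$\E_c\psi(u)$ is within constant factors of $\E_c(\sqrt{1+u}-1)^2=h^2$.

Let $y=\ln|1+zu|\ge-\ln8$ and $f=e^{\gamma y}$. Considering the cases
$|zu|\le\frac12$ and $|zu|>\frac12$ separately, we get
\[
|f-1-\gamma y|+(f-1)^2\le C\gamma^2y^2e^{|y|/2}\le C\gamma^2\psi(|zu|)
\le C\gamma^2|z|\psi(u).
\]
So by Lemma~\ref{rates},
\begin{equation}\label{drift}
\E_c\bigl[(f-1)+(f-1)^2\bigr]\le\bigl(C\gamma^2r^{-1}-\gamma r^{-5/2}/C\bigr)h^2
\le C\gamma^{8/3}h^2 .
\end{equation}
The last step holds because the bracket is positive only if
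$r^{-1}=O(\gamma^{2/3})$.

It remains to pass from $c$ to $q$ and from $p$ to $\tp$. Let $\rho$ be the modulus
in the statement, and let $Z=\{x:q(x)>2c(x)\}$. On $Z$ we have
$(\sqrt q-\sqrt c)^2\ge q/12$, so $c(Z)\le q(Z)\le12\sigma^2$. Also
$p(Z)\le2c(Z)+2h^2$. Now
$\rho^\gamma=\gamma^{-3\gamma}(\gamma^3\rho)^\gamma\le4(1+\gamma^3\rho)$ and
$q\rho\le2c+|\tp|$. Hence the letters in $Z$ contribute at most
$C(\sigma^2+\gamma^3h^2+\|\tp-p\|_1)$ to $\E\rho^\gamma$.

The other letters contribute $\E_c[\,|1+z\tilde u|^\gamma g\,]$, where
$g=(q/c)^{1-\gamma}$ off $Z$ and $g=0$ on $Z$. We have $0\le g\le2$ and
$\E_c(g-1)^2\le C\sigma^2$, and $\E_cg\le1$ by Jensen's inequality. Since
$|1+zu|\ge1/8$, we have $|1+z\tilde u|^\gamma\le f+2|\tilde u-u|$, and
$\E_c|\tilde u-u|=\|\tp-p\|_1$. Finally,
\[
fg\le g+(f-1)+(f-1)^2+(g-1)^2,
\]
so \eqref{drift} completes the proof.
\end{proof}

\begin{lemma}\label{block}
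In the setting of Lemma~\ref{moment}, draw at most $T$ independent pairs
$(x_l,a_l)$, and let
\[
\Psi(\zeta)=\prod_l\frac{c(x_l)+z(a_l,\zeta)(\tp(x_l)-c(x_l))}{q(x_l)} .
\]
Suppose that $\|\tp-p\|_1\le1/T$ and $3\le L\le e^H$, and put $H'=H+Th^2(q,c)$. Take
the nodes and weights of Lemma~\ref{extrap} for $(L,J')$. With probability at least
$1-e^{-H}$,
\[
\Bigl|\Psi(1)-\sum_j\lambda_j\Psi(\zeta_j)\Bigr|\le
\exp\Bigl(-\frac{J'}L+CH'\Bigl(1+\frac{Th^2(p,c)}{H'}\Bigr)^{3/8}\Bigr).
\]
\end{lemma}

\begin{proof}
Take $\gamma=\frac14(1+Th^2(p,c)/H')^{-3/8}$. By Lemma~\ref{moment} and
independence, $\E|\Psi(\zeta)|^\gamma\le e^{CH'}$ whenever $\re\zeta>0$. Let $F$ be
as in Lemma~\ref{extrap}. Since $|F|^\gamma$ is subharmonic, its maximum on
$|v|=L/(L+1)$ is at most $(L+1)^2$ times its average over the unit disk. So this
maximum has expectation at most $e^{CH'}$. By Markov's inequality, with probability
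$1-e^{-H}$ we have $|F|\le e^{CH'/\gamma}$ on the whole circle. Now apply
Lemma~\ref{extrap}.
\end{proof}

In the next three lemmas we assume that $\|\tp^t-p^t\|_1\le\beta$ for all $t$, and
that step A2 has succeeded. We compare a run of step A3 with the following
{\em ideal experiment}. Draw $s$ from $w$. Then proceed as in A3, computing the
centers by $\Mean$, but draw the letters of block $i$ from $q_i^s$, where
\[
q_i^t=\tfrac34c_i+\tfrac14p^t,\qquad\tilde q_i^t=\tfrac34c_i+\tfrac14\tp^t .
\]
Every center has full support and is determined by the earlier letters and labels.

Fix $\tau<2M$, and intersect all blocks with $[\tau]$. Let
$Q=\prod_{l\le\tau}q^s_{i(l)}(x_l)$. The posterior mean of $p^s$ given the history
is
\[
\bar p(\tau)=V/\|V\|_1,\qquad\text{where }
V=\sum_tw_tp^t\prod_{l\le\tau}q^t_{i(l)}(x_l).
\]
Let $\Psi_i^t$ be the function of Lemma~\ref{block} for block $i$, with
$(p,\tp,q,c)=(p^t,\tp^t,q_i^s,c_i)$. Let
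$\Delta_i^t=\sum_j\lambda_{ij}\Psi_i^t(\zeta_{ij})-\Psi_i^t(1)$, which is zero
unless the block is long. Put
\[
V^\circ=Q\sum_tw_t\tp^t\prod_i\Psi_i^t(1),\qquad
\tilde V=Q\sum_tw_t\tp^t\prod_i\bigl(\Psi_i^t(1)+\Delta_i^t\bigr).
\]
Expanding the factors $(1-z)c+z\tp^t$ shows that $\tilde V$ is exactly the right
side of \eqref{Vhat} with $\hat D$ replaced by $\tilde D$.

\begin{lemma}\label{events}
In the ideal experiment, with probability at least $1-e^{-H/2}$, we have
$w_s\ge e^{-H}$ and the following hold for all $\tau<2M$ and all $t$.
\begin{itemize}
\item[(a)] $\|\hat V-\tilde V\|_1\le3e^{-2H}Q$ and $\|V^\circ-V\|_1\le4e^{-2H}Q$.
\item[(b)] For every long block $i$, $|\Delta_i^t|$ obeys the bound of
Lemma~\ref{block} with $(T,L,J')=(2^i,L_i,J_i)$.
\item[(c)] For every union $U\subseteq[\tau]$ of blocks,
\[
\prod_{l\in U}\frac{\max\{q^t_{i(l)}(x_l),|\tilde q^t_{i(l)}(x_l)|\}}
{q^s_{i(l)}(x_l)}\le\exp\Bigl(3H-\sum_{l\in U}h^2(q^t_{i(l)},q^s_{i(l)})\Bigr).
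\]
\end{itemize}
\end{lemma}

\begin{proof}
We have $\Pr[w_s<e^{-H}]\le ke^{-H}$, and there are at most $10kM^2$ inequalities
in (a)--(c). So it suffices to show that each fails with probability at most
$e^{-H}$.

For (a), condition on $s$ and the labels. Then $Q$ is the probability of
$x=(x_1,\dots,x_\tau)$, so the expectation of $\|\hat V-\tilde V\|_1/Q$ is
$\sum_x\|\hat V-\tilde V\|_1$. For fixed $S$ and $x_S$, the product
$\prod_{l\notin S}c_{i(l)}(x_l)$ sums to $1$ over the other letters, as one sees by
summing from the last position backwards. Also
$\|\tilde D_j\|_1\le(1+\beta)^{2M}\le2$. Therefore
\[
\sum_x\|\hat V-\tilde V\|_1\le\sum_{\mathbf j}|\lambda_{\mathbf j}|
\bigl(\eta+2\Pr\nolimits_{\mathbf j}[\,|S|+1>m/2\,]\bigr).
\]
Now average over the labels. Positions still enter $S$ independently. By
Lemma~\ref{rates}(i), a long block contributes at most $C2^i/L_i=Cb_i$ to $\E|S|$,
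and any other block has fewer than $3b_i$ positions. We fix $C_2$ so large that
this gives $\E|S|\le m/8$. By Lemma~\ref{chernoff} and \eqref{mbig}, the averaged
probability is at most $e^{-m/24}\le\eta$. Hence
$\E[\|\hat V-\tilde V\|_1/Q]\le3\eta e^{3J}=3e^{-3H}$. Similarly,
$\sum_x\|V^\circ-V\|_1\le(1+\beta)^{2M}-1\le4e^{-3H}$. Markov's inequality gives
(a).

Part (b) is Lemma~\ref{block}, conditioned on $s$ and the earlier blocks.

For (c), write $h_l=h(q^t_{i(l)},q^s_{i(l)})$. Given $s$ and the past, the square
root of the $l$-th factor has expectation at most $1-h_l^2/2+\sqrt\beta$. So the
product of these square roots, multiplied by
$\exp(\sum_{l\in U}(h_l^2/2-\sqrt\beta))$, has expectation at most $1$. Apply
Markov's inequality, square, and use $4M\sqrt\beta\le H$.
\end{proof}

Call the center $c_i$ {\em good} if $2^ih^2(p^s,c_i)\le C_1H$.

\begin{lemma}\label{mean}
Suppose that the event of Lemma~\ref{events} holds, and that all blocks that meet
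$[\tau]$ have good centers. Then $\|\Mean(\tau)-\bar p(\tau)\|_1\le18e^{-H}$.
\end{lemma}

\begin{proof}
Fix $t$, and let $d_i=2^ih^2(p^t,p^s)/H\le2^i$. Since the centers are good,
$2^ih^2(p^t,c_i)\le2H(d_i+C_1)$. Also $h(q_i^s,c_i)\le h(p^s,c_i)$, so
$H'\le(1+C_1)H$ in (b). Thus, for an absolute constant $C_3\ge1$ and any
$A\ge2C_3$,
\begin{equation}\label{growth}
|\Delta_i^t|\le\exp\bigl(-H_i+C_3H(1+d_i^{3/8})\bigr)
\le\exp\bigl(-H_i/2+C_3Hd_i^{3/8}\bigr).
\end{equation}
On the other hand, Lemma~\ref{mixing} gives
\begin{equation}\label{decay}
2^ih^2(q_i^t,q_i^s)\ge H(d_i-C_1)/800 .
\end{equation}

Expand $\prod_i(\Psi_i^t(1)+\Delta_i^t)-\prod_i\Psi_i^t(1)$ into at most $2M$ terms
$\prod_{i\in I}\Delta_i^t\prod_{i\notin I}\Psi_i^t(1)$, one for each nonempty set
$I$ of long blocks. Let $i_1=\max I$ and $d=d_{i_1}$. All blocks before $i_1$ are
complete, and $\sum_{i\in I}d_i^{3/8}\le5d^{3/8}$. By \eqref{growth} and (c), the
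logarithm of the modulus of the term is at most
\begin{equation}\label{term}
3H+5C_3Hd^{3/8}-\frac{H_{i_1}}2-\sum_{i\in I,\ i<i_1}\frac{H_i}2
-\sum_{i\notin I,\ i<i_1}2^ih^2(q_i^t,q_i^s).
\end{equation}
Suppose that $d>1$, and let $i_0=i_1-\lceil\frac35\log_2d\rceil$. Then
$0\le i_0<i_1$, $d_{i_0}\ge d^{2/5}/2$ and $H_{i_0}\ge AHd^{2/5}$. Whether or not
$i_0\in I$, this block subtracts at least $H(d^{2/5}/2-C_1)/800$ in \eqref{term},
using \eqref{decay} if $i_0\notin I$. Since $2/5>3/8$, the quantity \eqref{term}
is at most $C_4H-AH/2$, where the absolute constant $C_4$ does not depend on $A$.
For $d\le1$ such a bound is immediate. We fix $A$ so that each term is at most
$e^{-3H}$ in modulus.

It follows that $\|\tilde V-V^\circ\|_1\le4Me^{-3H}Q\le e^{-2H}Q$. With (a) and
$\|V\|_1\ge w_sQ\ge e^{-H}Q$, we get $\|\hat V-V\|_1\le8e^{-H}\|V\|_1$. Taking the
positive part does not increase this relative error, normalizing at most doubles
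it, and mixing with the uniform distribution adds at most $2e^{-H}$.
\end{proof}

\begin{lemma}\label{centers}
On the event of Lemma~\ref{events}, all of $c_0,\dots,c_{R+1}$ are good. In
particular $h(c_{R+1},p^s)\le\e/3$. If $h(p^t,p^s)>\e$ for all $t\ne s$, then
$\|c_{R+1}-p^s\|_1\le20e^{-H}$.
\end{lemma}

\begin{proof}
The center $c_0$ is good because $h^2\le2$. Suppose that $c_0,\dots,c_i$ are good,
and let $\tau$ be the last position of block $i$. By (c), the posterior probability
of $t$ is at most $(w_t/w_s)\exp(3H-2^ih^2(q_i^t,q_i^s))$. So the indices with
$2^ih^2(q_i^t,q_i^s)>5H$ have total posterior probability at most $e^{-H}$. By
Lemma~\ref{mixing}, every other index satisfies
\begin{equation}\label{near}
2^ih^2(p^t,p^s)\le(4000+C_1/8)H=9000H .
\end{equation}
By convexity, $h^2(\bar p(\tau),p^s)\le9000H2^{-i}+2e^{-H}$. By Lemma~\ref{mean},
$h^2(c_{i+1},\bar p(\tau))\le18e^{-H}$. Hence
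\[
h^2(c_{i+1},p^s)\le18000H2^{-i}+40e^{-H}\le C_1H2^{-i-1},
\]
which completes the induction. The bound $\e/3$ follows from the choice of $M$.
Under the separation hypothesis, \eqref{near} with $i=R$ forces $t=s$. Then
$\|\bar p(2M-1)-p^s\|_1\le2e^{-H}$, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By \eqref{Jbound}, $\ln(1/\eta)=O(\Lambda+\Lambda^2/(m\e^2))$. After the snapshots
are shortened, $\ln m=O(\ln(\Lambda/\e))$. The sample sizes now follow from
Lemma~\ref{reduce} and the two parts of Theorem~\ref{density}.

The constituents of weight less than $w_0$ have total weight at most $\dt/(8N)$.
So, except with probability $\dt/8$, the $m$-snapshots can be coupled to equal
those of the source in which these constituents are deleted and the weights are
renormalized. We analyze steps A2--A4 for that source. Steps A1 and A2 each fail
with probability at most $\dt/8$. Otherwise Lemmas~\ref{events}--\ref{centers}
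apply.

In the ideal experiment, the law of $x_l$ given the history is
$\frac34c_{i(l)}+\frac14\bar p(l-1)$. Couple it with a run of A3 letter by letter.
By Lemmas~\ref{events}--\ref{centers}, the two histories differ with probability at
most $2M(18e^{-H}+e^{-H/2})$. So each run can be coupled with an index $s$ drawn
from $w$ in such a way that its output obeys Lemma~\ref{centers}, except with
probability $e^{-H/3}$. This holds for all $K$ runs except with probability
$Ke^{-H/3}\le\dt/8$. The empirical distribution of the $K$ indices has expected
variation distance at most $\frac12\sqrt{k/K}\le\dt^2/8$ from $w$. So this distance
is at most $\dt/2$, except with probability $\dt/4$.

Assume that none of these failures occurs. Outputs with the same index are within
$2\e/3$ of each other, so A4 chooses at most $k$ of them. An output with index $s$
is assigned to a distribution within $2\e/3+\e/3=\e$ of $p^s$. Allowing $\dt/8$ for
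the deleted constituents, this proves (i). In case (ii) nothing is deleted, and
every index occurs. Each output is within $\ell_1$-distance $20e^{-H}\le\dt$ of its
constituent, and hence within Hellinger distance $\e/6$. So A4 groups the outputs
exactly by index, which proves (ii).

For the running time, use Theorem~\ref{density}(ii) in step A2. A call to $\Mean$
involves at most $\prod_i(J_i+1)\le e^J$ tuples $\mathbf j$, and by
Lemma~\ref{dp} each expectation in \eqref{Vhat} takes time $\poly(n,k,M)$. There
are $O(KM)$ calls.
\end{proof}

\section{The short-snapshot problem: estimating $\tilde D_j$}\label{short}

This section provides the subroutine for step A2. It only has to estimate the
distribution of a snapshot, and does not have to identify the constituents.

\begin{theorem}\label{density}
Suppose that $\Pi$ has rank at most $k$, $\|\Pi\|_{\ell_1\to\ell_1}\le k$, and
$\|\Pi p^t-p^t\|_1\le1/(2m^2(k+1))$ for all $t$. With probability at least
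$1-\dt/8$, one can find $\hat D_j$ with $\|\hat D_j-\tilde D_j\|_1\le\eta$ for all
$1\le j\le m/2$:
\begin{itemize}
\item[(i)] from $\poly(km/(\eta\dt))$ $m$-snapshots, by exhaustive search; or
\item[(ii)] from $k^{O(\ln m)}\poly(1/(\eta\dt))$ $m$-snapshots, in time polynomial
in this number and $n$.
\end{itemize}
In case (ii), $\hat D_j(y)=\langle v_j,\Phi_j(y)\rangle$, where $\Phi_j$ has at most
$k$ coordinates, $\Phi_1$ is given explicitly, and for $j\ge2$,
\begin{equation}\label{tree}
\Phi_j(y',y'')=W_j\bigl(\Phi_{j'}(y')\otimes\Phi_{j''}(y'')\bigr),\qquad
j'=\lfloor j/2\rfloor,\quad j''=\lceil j/2\rceil,
\end{equation}
with explicit matrices $W_j$ and vectors $v_j$.
\end{theorem}

Our samples come from $D_j$ and not from $\tilde D_j$, and $\eta$ may be far
smaller than the distance between the two. The next lemma deals with this.

\begin{lemma}\label{signed}
Under the hypotheses of Theorem~\ref{density}, let $j\le m$ and
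$f:[n]^j\to[-1,1]$. One can estimate $\langle f,\tilde D_j\rangle$ to within
$\sigma\in(0,1)$, with failure probability $\dt'$, using
$\poly(km/\sigma)\ln(2/\dt')$ snapshots and evaluations of $f$.
\end{lemma}

\begin{proof}
Let $\Theta=\Pi-I$, $\kappa=2m(k+1)$ and $r=\lceil\log_\kappa(4/\sigma)\rceil$.
Write $\Pi^{\otimes j}=\sum_{S\subseteq[j]}\Theta_S$, where $\Theta_S$ applies
$\Theta$ to the coordinates in $S$. Since $\|\Theta p^t\|_1\le1/(m\kappa)$, the
terms with $|S|>r$ contribute at most $\sum_{i>r}\kappa^{-i}\le\sigma/2$ to
$\langle f,\Pi^{\otimes j}D_j\rangle=\langle f,\tilde D_j\rangle$.

For any other $S$, take a snapshot $x$ and replace each $x_l$, $l\in S$, by a letter
drawn in proportion to the absolute values of the entries of $\Theta e_{x_l}$.
Evaluate $f$, and multiply by the signs of the chosen entries and by
$\prod_{l\in S}\|\Theta e_{x_l}\|_1$. This is an unbiased estimate of
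$\langle f,\Theta_SD_j\rangle$. The sum of these estimates is bounded by
$\sum_{i\le r}(m(k+1))^i\le\kappa^r\le4\kappa/\sigma$, and so is their number. Apply
Hoeffding's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{density}]
(i) Discretize the weights, and the ball of $\ell_1$-radius $1+1/m$ in the range of
$\Pi$. This gives $(km/\eta)^{O(k^2)}$ candidates for $\tilde D_j$, one of which,
$D^*$, is within $\eta/10$ of it. For every pair of candidates, let $f$ be the sign
of their difference. Estimate all the numbers $\langle f,\tilde D_j\rangle$ to
within $\eta/10$ from one sample, using Lemma~\ref{signed} and a union bound. Let
$\hat D_j$ be the candidate whose largest deviation from these estimates is least.
The deviation of $D^*$ is at most $\eta/5$, so $\|\hat D_j-D^*\|_1\le2\eta/5$.

\smallskip
(ii) For a vector-valued function $\Phi$ on $[n]^j$, let
$G(\Phi)=\sum_y\Phi(y)\Phi(y)^\dagger/|\Phi(y)|$, where $0/0=0$. Its trace is
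$\sum_y|\Phi(y)|$. Call $\Phi$ {\em balanced} if $\tr G(\Phi)\le1$ and
$G(\Phi)\succeq I/(40k)$. We construct balanced functions $\Phi_j$ in order of $j$.
The coordinates of $\Phi_1$ span the range of $\Pi$.

For $j\ge2$ let $\Phi'=\Phi_{j'}\otimes\Phi_{j''}$. Then
$G'=G(\Phi')=G(\Phi_{j'})\otimes G(\Phi_{j''})$ has trace at most $1$, and
$G'\succeq I/(40k)^2$. Since
$\|\langle\alpha,\Phi'\rangle\|_1\ge\alpha^\dagger G'\alpha$ for unit vectors
$\alpha$, every vector $\alpha$ satisfies
\begin{equation}\label{cond}
|\alpha|/(40k)^2\le\|\langle\alpha,\Phi'\rangle\|_1\le|\alpha| .
\end{equation}
In particular $\|W\|_\op\le(40k)^2\tr G(W\Phi')$ for every matrix $W$.

{\em Projection.} Let $\sigma$ be a small accuracy parameter. Compute $\hat G$ with
$\|\hat G-G'\|_\op\le\sigma$, as explained below, and put
$f=\hat G^{-1}\Phi'/|\Phi'|$. Then $|f|\le Ck^2$. Let
$u_t=\sum_yf(y)\,(\tp^t)^{\otimes j}(y)$. Apply Lemma~\ref{signed} to the
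coordinates of $f$ and of $f\otimes f$, with fresh snapshots of lengths $j$ and
$2j\le m$. This gives estimates $\hat u$ of $\sum_tw_tu_t$ and $\hat Y$ of
$\sum_tw_tu_tu_t^\dagger$, both to within $\sigma$. Let the columns of $U$ be the
top $k$ orthonormal eigenvectors of $\hat Y$ (all of them if there are fewer). Set
$\hat D_j=\langle U^\dagger\hat u,U^\dagger\Phi'\rangle$.

{\em Balancing.} We find an invertible $X$, of order $d\le k$, such that
$\Phi_j=XU^\dagger\Phi'$ is balanced. Start with $X=I$, and repeat the following.
Rescale $X$ so that $\Phi=XU^\dagger\Phi'$ has $\tr G(\Phi)\in[\frac12,1]$, and
estimate $G(\Phi)$ to within $1/(40k)$. Stop if the least eigenvalue of the
estimate is at least $1/(20k)$. Otherwise we have a unit vector $\alpha$ with
$\alpha^\dagger G(\Phi)\alpha\le1/(10k)$, and we replace $X$ by
$(I+\alpha\alpha^\dagger)X$.

Such a step doubles $\det X$. It increases $|\Phi(y)|$ by at most
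$\frac32\langle\alpha,\Phi(y)\rangle^2/|\Phi(y)|$, so it multiplies the trace by at
most $1+0.3/k$. The scale-invariant quantity $\det X/(\tr G(\Phi))^d$ therefore
grows by a factor of at least $1.4$. It starts at $1$ or more, and by \eqref{cond}
it never exceeds $(40k)^{2d}$. So there are $O(k\ln k)$ steps.

For $j=1$, the same procedure balances an orthonormal basis of the range of $\Pi$
in $O(k\ln n)$ steps, with all sums computed exactly. We then get $\hat D_1$ from
the projection step with $\Phi'=\Phi_1$.

{\em Computing the sums.} We can sample $y$ in proportion to $|\Phi_j(y)|$ by
rejection. Sample its two halves recursively, and accept with probability
$|\Phi_j(y)|/((40k)^2|\Phi'(y)|)$. The acceptance rate is at least $(40k)^{-3}$, and
the recursion has depth $O(\ln m)$, so a sample costs $k^{O(\ln m)}\poly(n)$. The
normalizing constant $\sum_y|\Phi_j(y)|$ is the product of those of the two halves
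and the mean of $|\Phi_j|/|\Phi'|$. This ratio is at most $(40k)^2$, and its mean
is at least $1/(40k)$. So the normalizing constants, and hence all the matrices $G$
above, can be estimated by sampling within the stated time. No snapshots are used
for this.

{\em Error.} Let $e_j^t\le2$ be the $\ell_1$-distance from $(\tp^t)^{\otimes j}$ to
the span of the coordinates of $\Phi_j$, and let $e_j=\sum_tw_te_j^t$. Then $e_1=0$.
Multiplying the best approximations for the two halves gives $\alpha_t$ with
\[
\|(\tp^t)^{\otimes j}-\langle\alpha_t,\Phi'\rangle\|_1\le4(e_{j'}^t+e_{j''}^t).
\]
By \eqref{cond}, $|\alpha_t|\le Ck^2$. Since
$\sum_yf(y)\langle\alpha_t,\Phi'(y)\rangle=\hat G^{-1}G'\alpha_t$, we get
$|u_t-\alpha_t|\le k^C(e_{j'}^t+e_{j''}^t+\sigma)$. By Lemma~\ref{spectral},
$\sum_tw_t|u_t-UU^\dagger u_t|\le\sqrt{2k\sigma}$. Using \eqref{cond} again, both
$e_j$ and $\|\hat D_j-\tilde D_j\|_1$ are at most
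\[
k^C\bigl(e_{j'}+e_{j''}+\sqrt\sigma\bigr).
\]
So all errors are at most $k^{O(\ln m)}\sqrt\sigma$, and
$\sigma=\eta^2k^{-O(\ln m)}$ suffices. A union bound over the estimates gives the
stated probability.
\end{proof}

\begin{lemma}\label{dp}
If the $\hat D_j$ have the form in Theorem~\ref{density}(ii), then each expectation
$\E_{\mathbf j}$ in \eqref{Vhat} can be computed exactly in time $\poly(n,k,M)$.
\end{lemma}

\begin{proof}
Let $z_l$ be the probability that $l\in S$. Treat the desired coordinate as a letter
$x_{\tau+1}$, with $z_{\tau+1}=1$. For $0\le u<v\le\tau+1$, let $F_j(u,v)$ be the sum
of
\[
\Phi_j(x_S)\prod_{l\in S}z_l\prod_{l\in(u,v]\setminus S}(1-z_l)\,c_{i(l)}(x_l)
\]
over all $S\subseteq(u,v]$ with $v\in S$ and $|S|=j$. For $j=1$ there is one term.
Splitting $S$ after its $j'$-th element and using \eqref{tree} gives
$F_j(u,v)=W_j\sum_{u<v'<v}F_{j'}(u,v')\otimes F_{j''}(v',v)$. The desired number is
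$\sum_{j\le m/2}\langle v_j,F_j(0,\tau+1)\rangle$.
\end{proof}

\section{Lower bounds}\label{lower}

We now show that neither the aperture nor the exponent in Theorem~\ref{main} can be
improved by more than a constant factor, unless $\e$ is nearly as small as $1/k$.
The bounds hold even if the constituents are known, all weights are at least
$1/(2k)$, and the 2-snapshot distribution is given exactly.

\begin{theorem}\label{lb}
There is an absolute constant $\theta>0$ such that the following holds. Let
$\e\le\theta$, $k\e\ge1/\theta$ and $n\ge2\log_2k$. Suppose that an algorithm learns
every $k$-mixture source on $[n]$ to within transportation distance $\e$, with
probability at least $2/3$, from $N$ $m$-snapshots. Then:
\begin{itemize}
\item[(i)] $m>\theta\ln(k\e)/\e$;
\item[(ii)] if $m\le\theta\ln(k\e)/\e^2$, then
$N\ge\exp\bigl(\theta\ln^2(k\e)/(m\e^2)\bigr)$.
\end{itemize}
\end{theorem}

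We start with two cosets of a linear code, scaled to size about $\e$. They are far
apart, and their moments agree up to degree about $\ln k$. We then cancel many more
moments by adding a few points along the line through each codeword. The added
points carry so little of the difference that the two sources stay far apart. The
cancellation is a one-dimensional problem.

\begin{lemma}\label{ray}
Let $T>g\ge1$ be integers, $\rho>0$ and $r=6T\rho/g$. There is a signed measure $\nu$
on at most $T$ points of $[-r,r]$ with $\|\nu\|_1\le e^{-g/2}$ and
$\int y^j\,d\nu=\rho^j$ for all $g<j\le T$.
\end{lemma}

\begin{proof}
Let $f$ be in the span of $y^{g+1},\dots,y^T$, with $|f|\le1$ on $[-r,r]$.
Bernstein's inequality for the growth of a polynomial off an interval gives, for
complex $y$,
\[
|f(y)|\le\Bigl(|y|/r+\sqrt{1+|y|^2/r^2}\Bigr)^T\le e^{T|y|/r}.
\]
The maximum principle for $f(y)/y^{g+1}$ on $|y|\le e\rho$ now gives
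$|f(\rho)|\le e^{-g-1+eg/6}\le e^{-g/2}$. By duality, the vector
$e^{g/2}(\rho^j)_{g<j\le T}$ lies in the convex hull of the vectors
$\pm(y^j)_{g<j\le T}$ with $y\in[-r,r]$. Apply Carath\'eodory's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lb}]
Let $d$ be the largest multiple of $10$ that is at most $\log_2(k\e)$. Put $g=d/10$
and $\rho=101\e$. Taking $\theta$ small makes $d$ large and $\rho$ small. For
$v\in[-\frac12,\frac12]^d$, define a distribution on $2d\le n$ letters by
$p_v(i,\pm)=(1\pm v_i)/(2d)$. Then $\frac12\|p_v-p_{v'}\|_1=\|v-v'\|_1/(2d)$.

A Hamming ball of radius $g$ has at most $2^{0.47d}$ points. So by the
Gilbert--Varshamov bound there is a binary linear code of length $d$, dimension
$d/2$ and minimum distance greater than $g$. Let $\mathcal C_0$ be its dual. By
the same volume bound, $\mathcal C_0$ has a coset $\mathcal C_1$ at distance
greater than $g$ from it. View both as subsets of $\{\pm1\}^d$. Their uniform
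distributions $U_0,U_1$ are $g$-wise independent, so they have the same moments up
to degree $g$.

Let $T$ be an integer with $g<T\le g/(12\rho)$, to be chosen below. Take $\nu$ and
$r\in[\rho,\frac12]$ from Lemma~\ref{ray}; then $\|\nu\|_1\le1/10$. Let $\sigma$ be
the image of $(\delta_\rho-\nu)\times(U_0-U_1)$ under $(y,v)\mapsto yv$, where
$\delta_\rho$ is the point mass at $\rho$. Every monomial of degree $j\le T$
integrates to zero against $\sigma$: the second factor vanishes if $j\le g$, and
the first if $j>g$. Also $\|\sigma\|_1\le2.2$, and the support of $\sigma$ has at
most $2^{d/2+1}(T+1)\le2^d/\e\le k$ points.

The positive and negative parts $\sigma_\pm$ have the same mass. Let $\mu_\pm$ be
$\sigma_\pm/4$, with the remaining mass spread uniformly over a fixed set of $k$
points that contains the support. Through $v\mapsto p_v$ these are two $k$-mixture
sources with all weights at least $1/(2k)$, and $\mu_+-\mu_-=\sigma/4$. They have
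the same $T$-snapshot distribution.

Let $\phi(p)$ be the minimum of $\rho/10$ and the variation distance from $p$ to
$\{p_{\rho v}:v\in\mathcal C_1\}$. It is 1-Lipschitz, and it equals $\rho/10$ at
$p_{\rho v}$ for $v\in\mathcal C_0$. Hence
\[
\Tran(\mu_+,\mu_-)\ge\frac14\int\phi\,d\sigma
\ge\frac\rho{40}\bigl(1-2\|\nu\|_1\bigr)\ge\frac\rho{50}>2\e .
\]
So the algorithm distinguishes $\mu_+$ from $\mu_-$ with probability at least $2/3$.

If $m\le g/(12\rho)$, take $T=\lfloor g/(12\rho)\rfloor\ge m$. The two $m$-snapshot
distributions are then identical, a contradiction. This proves (i).

For (ii) we now have $m>g/(12\rho)$. Take $T=\lfloor g^2/(400m\rho^2)\rfloor$. Then
$T\le g/(12\rho)$, and $T>g$ by the hypothesis on $m$. Moreover $emr^2/T\le1/4$.
The density of $p_v^{\otimes m}$ with respect to the uniform distribution is
$\prod_l(1+u_v(x_l))$, where $u_v$ has mean zero, and $|u_v|\le r$ for $v$ in the
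support of $\sigma$. Expand the product and integrate against $\sigma$. Terms that
involve different sets of positions are orthogonal, and those that involve at most
$T$ positions vanish. So the squared $L^2$-norm of the result is at most
\[
\|\sigma\|_1^2\sum_{j>T}\binom mjr^{2j}
\le\|\sigma\|_1^2\sum_{j>T}\Bigl(\frac{emr^2}j\Bigr)^j\le2\cdot4^{-T}.
\]
The two $m$-snapshot distributions are therefore within variation distance
$2^{-T}$. Hence $N\ge2^T/3$, which proves (ii).
\end{proof}

\begin{corollary}
There are absolute constants $C,\theta'>0$ such that the following holds for
$k\ge C$, $n\ge2\log_2k$ and $k^{-0.99}\le\e\le\theta'$. The least aperture at which
all $k$-mixture sources on $[n]$ can be learned to within transportation distance
$\e$ is $\Theta(\ln k/\e)$. For $C\ln k/\e\le m\le\theta'\ln k/\e^2$, the least
number $N^*$ of $m$-snapshots that suffices satisfies
\[
\ln N^*=\Theta\Bigl(\ln n+\frac{\ln^2k}{m\e^2}\Bigr).
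\]
\end{corollary}

\begin{proof}
Here $\ln(k\e)$ and $\ln(k/\e)$ are both $\Theta(\ln k)$. For the upper bounds,
apply Theorem~\ref{main} with accuracy parameters $\e/2,\e/2$ and $w_{\min}=0$,
obtaining the 1- and 2-snapshots by shortening $m$-snapshots. The lower bounds
follow from Theorem~\ref{lb}, except for the term $\ln n$. For that term, note
that learning even one distribution requires $mN^*=\Omega(n)$, and that
$\ln m=O(\ln k)=O(\ln N^*)$ in this range.
\end{proof}

\appendix
\section{Probability background}

These are the standard tail bounds used above.

\begin{lemma}[Chernoff, Hoeffding]\label{chernoff}
Let $X$ be a sum of $T$ independent random variables with values in $[0,1]$. Then
$\Pr[X\le\E X/2]\le e^{-\E X/8}$ and $\Pr[|X-\E X|\ge\sigma T]\le2e^{-2\sigma^2T}$.
For every $\mu\ge\E X$, $\Pr[X\ge2\mu]\le e^{-\mu/3}$.
\end{lemma}

\begin{lemma}[matrix Bernstein inequality~\cite{Tropp}]\label{bernstein}
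Let $X_1,\dots,X_T$ be independent copies of a random symmetric $n\times n$ matrix
$X$ with $\|X\|_\op\le b$ and $\|\E X^2\|_\op\le v$. Then
\[
\Pr\Bigl[\Bigl\|\frac1T\sum_lX_l-\E X\Bigr\|_\op\ge\sigma\Bigr]
\le2n\exp\Bigl(-\frac{T\sigma^2}{2v+4b\sigma/3}\Bigr).
\]
\end{lemma}

\end{document}
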